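\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\ep}{\varepsilon}
\newcommand{\nrm}[1]{\left\| #1 \right\|}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}
\newcommand{\scal}[1]{\left\langle #1 \right\rangle}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Zbar}{\overline{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}
\newtheorem*{notation}{Notation}

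\begin{document}

\title{The conditional geometric median of binary curves:\\
minimax rates outside the span of the data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional geometric median of a $\{0,1\}$-valued curve, seen in $L^2([0,1])$, is estimated at a fixed value of a real covariate. The conditional law is assumed to be $\beta$-H\"older in Wasserstein distance, with $0<\beta\leq 1/2$, and to have bounded inverse second moments. Under such hypotheses the recursive estimator of Cardot, C\'enac and Zitt converges, up to a logarithm, at the classical rate $n^{-\beta/(2\beta+1)}$. An example shows that the median may lie at that distance from the whole linear span of the observed curves, so that no choice of steps, bandwidths or weights improves the rate. This rate is nevertheless not optimal for any such $\beta$. For designs supported inside $(0,1)$ and large enough model constants, the minimax rate is $n^{-2\beta/(4\beta+1)}$ if $\beta>1/4$, $n^{-1/4}(\ln n)^{3/4}$ if $\beta=1/4$ and $(\ln n/n)^{\beta}$ if $\beta<1/4$. It is attained in one pass by a thresholded stochastic gradient algorithm that stores $O(\ln n)$ curves on average. An averaged version is asymptotically normal at any polynomial rate with a smaller exponent. The lower bounds hold even when the covariate is the total time during which the curve equals one.
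\end{abstract}

\section{Introduction}

Many sensors only record whether a device is on or off. Television audience is a typical case: in the sample of \cite{CCZ13}, each of about $5400$ individuals is described by $86400$ zeros and ones, one for each second of a day. Such an observation is naturally modelled as an indicator function $Y$ in the Hilbert space $H=L^2([0,1])$. A robust central profile is given by the geometric median, that is, the minimizer of
\[
\alpha\longmapsto \E\left[\nrm{Y-\alpha}-\nrm{Y}\right]
\]
(\cite{Kem87}). It can be computed by Weiszfeld's algorithm (\cite{VZ00}) or estimated recursively by averaged stochastic gradient (\cite{CCZ13}), for which moment bounds and confidence balls are now available (\cite{God16}, \cite{CCG17}).

\medskip

When a real covariate $X$ is observed, the target becomes the median $m(x)$ of the law of $Y$ given $X=x$. \cite{CCZ12} estimate it by putting kernel weights in the stochastic gradient algorithm. They measure the regularity of the conditional law by a H\"older condition of order $\beta$ in Wasserstein distance. They obtain the rate $n^{-\beta/(2\beta+1)}$ up to a logarithm, and a central limit theorem for bandwidths $n^{-h}$ with $h>1/(2\beta+1)$. Their application is the audience profile given the total time spent watching television.

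This rate is the optimal one for real regression (\cite{Sto80}), and it has remained the benchmark for more general responses. \cite{Sch26} gives risk bounds for local power Fr\'echet means. \cite{IK26} prove matching upper and lower bounds of this order for conditional Fr\'echet means under a Wasserstein--H\"older condition; their lower bound uses Gaussian responses along a line. \cite{PDNT23} show that it is the minimax rate, in integrated risk, for a conditional distribution function that is $\beta$-H\"older in $L^2$. We also refer to \cite{CC19} for kernel estimators of conditional spatial quantiles of curves, and to \cite{DMP23} for the estimation of the conditional law itself.

\medskip

We ask here how far the results of \cite{CCZ12} can be improved when their regularity and inverse moment hypotheses are kept and the responses are binary curves. Only exponents $\beta\leq 1/2$ are then of interest. The answer has two parts.

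First, the rate cannot be improved by any method that returns a linear combination of the observed curves. We construct laws for which $m(x)$ is at distance of order $n^{-\beta/(2\beta+1)}$ from their linear span. The coefficients may depend on the data in any way, and even on the unknown law.

Second, a power of $n$ is gained by leaving this span. We determine the exact minimax rate, logarithms included. Above $\beta=1/4$ it is the classical rate for the doubled regularity $2\beta$. In the most regular case $\beta=1/2$, the error drops from $n^{-1/4}$ to $n^{-1/3}$, although $m$ may be no better than $1/2$-H\"older. The central limit theorem extends accordingly. Our estimator requires a bound on the inverse moments, and our lower bounds require a design supported inside $(0,1)$ and large enough model constants.

The gain comes from a stability property. For laws of binary curves with bounded inverse second moments, the $L^1$ distance between two geometric medians is controlled by the \emph{square} of the Wasserstein distance. The smoothing bias can thus be large only during a small part of the day, and it can be removed there by thresholding. For this last step we borrow from the theory of spatially inhomogeneous function estimation, where elbows in the rate and the suboptimality of linear methods are well known (\cite{DJKP96}, \cite{LMS97}, \cite{KLP01}). In particular, our level-dependent thresholds are those of \cite{DJ96}, and the minimax lower bound uses sparse two-point priors as in \cite{DJ94}.

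\medskip

Section 2 contains the model, the estimator and the four theorems. The laws that give the lower bounds are constructed in Section 3, and the theorems are proved in Section 4.

\section{Notations, hypotheses and main results}

Write $\nrm{\cdot}$ for the norm of $H=L^2([0,1])$ and $\nrm{\cdot}_1$ for that of $L^1([0,1])$. Let $\CC\subset H$ be the closed convex set of functions with values in $[0,1]$, and $\CB\subset\CC$ the set of functions with values in $\{0,1\}$. We have
\begin{equation}\label{eq:norms}
\forall f,g\in\CC,\qquad \nrm{f-g}^2\leq\nrm{f-g}_1\leq\nrm{f-g}\leq 1,
\end{equation}
and the first inequality is an equality on $\CB$. The squared Wasserstein distance $\W^2(\mu,\nu)$ is the minimum of $\E\nrm{Y-Y'}^2$ over all pairs $(Y,Y')$ with marginal laws $\mu$ and $\nu$.

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ in $\R\times H$. Let $\mu_u$ be the law of $Y$ given $X=u$, and $m(u)$ its geometric median. A point $x$ and an exponent $\beta\in(0,1/2]$ are fixed. In the following assumptions, $u$ and $v$ range over the support of $X$.
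\begin{itemize}
\item[\textbf{B1.}] The variable $X$ has a density $p$, bounded by $p_{\max}$ and continuous at $x$, with $p(x)>0$.
\item[\textbf{B2.}] The responses are binary: $\mu_u(\CB)=1$ for all $u$.
\item[\textbf{B3.}] For all $u$ and $v$, $\W(\mu_u,\mu_v)\leq C_W|u-v|^\beta$.
\item[\textbf{B4.}] For all $u$ and all $\alpha\in H$, $\int\nrm{y-\alpha}^{-2}d\mu_u(y)\leq C_M$.
\end{itemize}
Given a density $p$ as in \textbf{B1} and constants $C_W$, $C_M$, let $\CP_\beta$ be the set of laws of $(X,Y)$ that satisfy \textbf{B1}--\textbf{B4}. Let $\CP_\beta^\circ\subset\CP_\beta$ be the set of those for which, in addition,
\[
X=\int_0^1Y(t)\,dt\quad a.s.
\]
Upper bounds will be proved on $\CP_\beta$, and lower bounds on $\CP^\circ_\beta$. For the latter, the model must be large enough.
\begin{itemize}
\item[\textbf{B5.}] For some $b\in(0,1/2)$, $p$ vanishes outside $[b,1-b]$, $C_W\geq 2$ and $C_M\geq 32/b$.
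\end{itemize}

\begin{rem}
Assumptions \textbf{B3} and \textbf{B4} are \textbf{A4} and \textbf{A6} in \cite{CCZ12}, and \textbf{B1} follows from their \textbf{A2} when $p(x)>0$. A straight line contains at most two points of $\CB$, and \textbf{B4} excludes atoms. Hence $\mu_u$ is not carried by a line, which is their \textbf{A1}, and $m(u)$ exists and is unique (\cite{Kem87}). Taking $\alpha=1/2$ shows that $C_M\geq 4$.

Nothing is lost by assuming $\beta\leq1/2$. On laws carried by $\CB$, $\W^2$ is the transport cost for the metric $\nrm{\cdot}_1$, so it satisfies the triangle inequality. If $\beta>1/2$ and $[u,v]$ lies in the support, cutting this interval into $k$ equal parts gives $\W^2(\mu_u,\mu_v)=O(k^{1-2\beta})$, whence $\mu_u=\mu_v$.
\end{rem}

Let $E_n$ be the linear span of $Y_1,\dots,Y_n$ and of the constant function $1$. The recursive estimator of \cite{CCZ12},
\begin{equation}\label{eq:ccz}
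Z_{n+1}=Z_n+\gamma_n\frac{Y_{n+1}-Z_n}{\nrm{Y_{n+1}-Z_n}}\,\frac1{h_n}K\left(\frac{X_{n+1}-x}{h_n}\right),
\end{equation}
satisfies $Z_n\in E_n$ if it starts from a constant or from an observed curve. This holds for any kernel, steps and bandwidths, data-driven or not. The averaged estimator and the static kernel estimator also belong to $E_n$. Our first result bounds all of them from below.

\begin{thm}\label{thm:span}
Assume \textbf{B1} and \textbf{B5}.
\begin{itemize}
\item[(i)] There are $c>0$ and laws $P_n\in\CP^\circ_\beta$ such that, for a sample of size $n$ from $P_n$,
\[
\PP\left(\dist(m(x),E_n)\geq c\,n^{-\beta/(2\beta+1)}\right)\xrightarrow[n\to\infty]{}1 .
\]
\item[(ii)] For every positive sequence $\kappa_n\to0$, there is a single law in $\CP^\circ_\beta$ under which, almost surely, $\dist(m(x),E_n)\geq\kappa_n\,n^{-\beta/(2\beta+1)}$ for all large $n$.
\end{itemize}
\end{thm}

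For unrestricted estimators the lower bound is smaller. Define
\begin{equation}\label{eq:rate}
\rho_n=
\begin{cases}
n^{-2\beta/(4\beta+1)} & \text{if } 1/4<\beta\leq1/2,\\
n^{-1/4}(\ln n)^{3/4} & \text{if } \beta=1/4,\\
(\ln n/n)^{\beta} & \text{if } 0<\beta<1/4 .
\end{cases}
\end{equation}
In each case, $\rho_n$ is below $n^{-\beta/(2\beta+1)}$ by a power of $n$.

\begin{thm}\label{thm:lower}
Assume \textbf{B1} and \textbf{B5}. There is $c>0$ such that, for all large $n$ and every estimator $\widehat m$ based on $n$ observations,
\[
\sup_{P\in\CP^\circ_\beta}\E\nrm{\widehat m-m(x)}^2\geq c\,\rho_n^2 .
\]
\end{thm}

We now build a recursive estimator that attains this bound. Set
\[
\delta=\frac1{C_M},\qquad \lambda=\frac{\delta}{288},\qquad \psi(z)=\frac{z}{\max(\nrm z,\delta/2)} .
\]
Given a stream of curves $y_1,y_2,\dots$ in $\CB$ and an exponent $\gamma\in\{1,2/3\}$, consider the recursion
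\begin{equation}\label{eq:algo}
Z_0=\frac12,\qquad Z_k=Z_{k-1}+\gamma_k\,\psi(y_k-Z_{k-1}),\qquad \gamma_k=\min\left(\frac\delta2,\frac{4}{\lambda k^{\gamma}}\right).
\end{equation}
This is the usual stochastic gradient algorithm, with a floor on the denominator. Each $Z_k$ is a convex combination of $Z_{k-1}$ and $y_k$, so it stays in $\CC$.

From now on, $h_j=2^{-j}$ for $j\geq0$. At level $j$, we run \eqref{eq:algo} with $\gamma=1$ on the responses $Y_k$ for which $|X_k-x|\leq h_j$. After $n$ observations, let $N_n^j$ be the number of responses used at this level and $Z_n^j$ the current iterate. For an integer $i\geq0$ and a real $\ell\geq1$, the bias at level $i$ is corrected by
\begin{equation}\label{eq:corr}
B_n(i,\ell)=\sum_{j\geq i}\soft_{\tau_j}\left(Z_n^{j+1}-Z_n^j\right),\qquad
\tau_j=A\sqrt{\frac{\ell+j-i}{N_n^{j+1}+1}} .
\end{equation}
Here $\soft_\tau(s)=\sign(s)(|s|-\tau)_+$ is applied separately at each time $t\in[0,1]$. This is the only operation that leaves $E_n$. The constant $A$ depends only on $C_M$ and is fixed in Section~\ref{sec:upper}. The sum has almost surely finitely many nonzero terms. Our estimator is
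\[
\widehat m_n(i)=Z_n^i+B_n(i,1).
\]

\begin{thm}\label{thm:upper}
There is a constant $C$ such that, for all $n\geq3$ and all laws in $\CP_\beta$, the following bounds hold.
\begin{itemize}
\item[(i)] Let $i_n=\lfloor\log_2(n)/(4\beta+1)\rfloor$ if $\beta>1/4$, and $i_n=0$ if $\beta\leq1/4$. Then
\[
\E\nrm{\widehat m_n(i_n)-m(x)}^2\leq C\rho_n^2 .
\]
\item[(ii)] If $\beta>1/4$, then $\E\nrm{\widehat m_n(0)-m(x)}^2\leq C(\ln n/n)^{4\beta/(4\beta+1)}$.
\item[(iii)] If $j=\lfloor\log_2(n)/(2\beta+1)\rfloor$, then $\E\|Z_n^j-m(x)\|^2\leq Cn^{-2\beta/(2\beta+1)}$.
\end{itemize}
\end{thm}

Under \textbf{B5}, the minimax rate on $\CP_\beta$ and on $\CP_\beta^\circ$ is therefore exactly $\rho_n$. Among estimators with values in $E_n$, it is exactly $n^{-\beta/(2\beta+1)}$. The estimator $\widehat m_n(0)$ uses none of $\beta$, $C_W$ and $p$. It is rate optimal for $\beta\leq1/4$, and within a logarithmic factor otherwise.

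\begin{rem}
The iterates are updated without knowledge of the final sample size, and \eqref{eq:corr} is evaluated only when an estimate is wanted. One observation updates on average at most $\sum_j2p_{\max}h_j=4p_{\max}$ levels. The expected number of levels that have received an observation, and so have to be stored, is at most $\sum_j\min(1,2p_{\max}nh_j)=O(\ln n)$. The constants $\lambda$ and $A$ are very conservative, and we make no claim about moderate sample sizes.
\end{rem}

The same correction extends the central limit theorem. Run \eqref{eq:algo} on the $N=N_n^i$ responses of level $i$, now with $\gamma=2/3$, and let $\Zbar{}_n^i$ be the average of $Z_0,\dots,Z_{N-1}$ (or $1/2$ if $N=0$).

\begin{thm}\label{thm:clt}
Assume \textbf{B1}--\textbf{B4}. Let
\begin{equation}\label{eq:range}
\max\left(\frac1{4\beta+1},\,1-2\beta\right)<h<1
\end{equation}
and $i_n=\lfloor h\log_2n\rfloor$, so that $h_{i_n}$ is of order $n^{-h}$. Then
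\[
\sqrt{2p(x)\,n\,h_{i_n}}\left(\Zbar{}_n^{i_n}+B_n(i_n,\ln n)-m(x)\right)
\xrightarrow[n\to\infty]{\mathcal L}\mathcal N\left(0,\Gamma^{-1}\Sigma\Gamma^{-1}\right)
\]
in $H$, where, with $U=(Y-m(x))/\nrm{Y-m(x)}$,
\[
\Sigma=\E\left[U\otimes U\,\middle|\,X=x\right],\qquad
\Gamma=\E\left[\frac{\mathbf I_H-U\otimes U}{\nrm{Y-m(x)}}\,\middle|\,X=x\right].
\]
\end{thm}

The range \eqref{eq:range} strictly contains the range $1/(2\beta+1)<h<1$ of \cite{CCZ12}. By Theorem~\ref{thm:span}(ii), their threshold cannot be lowered for any estimator with values in $E_n$. By Theorem~\ref{thm:lower}, no estimator has a mean squared error of order $n^{h-1}$, uniformly on the model, when $h$ is smaller than the left-hand side of \eqref{eq:range}.

\section{Examples}

In this section we assume \textbf{B1} and \textbf{B5}. We first show how to turn a family of random binary curves into a law of $\CP_\beta^\circ$. We then describe the two families used for the lower bounds.

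\subsection{Curves with a prescribed total}

Let $U_1,U_2$ be independent and uniform on the circle $\R/\mathbb Z$. For $t<1/2$, set $V(t)=1$ if the fractional part of $2t+U_1$ is less than $1/2$, and $V(t)=0$ otherwise. For $t\geq1/2$, do the same with $U_2$. The curves $V$ and $1-V$ have the same law.

Let $(S_u)_{u\in[b,1-b]}$ be a jointly measurable family of random elements of $\CB$. Take $X$ with density $p$, with $X$, $V$ and $(S_u)$ independent, and define
\begin{equation}\label{eq:embed}
Y(t)=
\begin{cases}
S_X(2t/b) & \text{on } [0,b/2),\\
V(2t/b-1) & \text{on } [b/2,b),\\
1-Y(t-b) & \text{on } [b,2b),\\
\ind{t<X+b} & \text{on } [2b,1].
\end{cases}
\end{equation}

\begin{lem}\label{lem:embed}
If $\E\nrm{S_u-S_v}^2\leq6|u-v|^{2\beta}$ for all $u,v$, then the law of $(X,Y)$ belongs to $\CP^\circ_\beta$.
\end{lem}

\begin{proof}
The integral of $Y$ is $b+(X-b)=X$. Using the same $V$ for $\mu_u$ and $\mu_v$, we get
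\[
\W^2(\mu_u,\mu_v)\leq b\,\E\nrm{S_u-S_v}^2+|u-v|\leq4|u-v|^{2\beta},
\]
which gives \textbf{B3}. Two possible values $V,V'$ of the auxiliary curve satisfy $\nrm{V-V'}^2=d(U_1,U_1')+d(U_2,U_2')$, where $d$ is the distance on the circle. A ball of radius $r$ that contains a possible value $V'$ lies in the ball of radius $2r$ around $V'$. Hence $\PP(\nrm{V-\alpha}\leq r)\leq(8r^2)^2$ for all $\alpha\in H$, and
\[
\E\nrm{V-\alpha}^{-2}\leq\int_0^\infty\min(1,64z^{-2})\,dz=16 .
\]
Restricting the norm to $[b/2,b)$ gives \textbf{B4} with the constant $32/b$.
\end{proof}

\subsection{A moving switch time}\label{sec:ex1}

Let $\varphi(u)=\frac14\sign(u-x)|u-x|^{2\beta}$, and set
\[
S_u(t)=\ind{t<1/4+\varphi(u)}\qquad\text{for } t\in[0,1/2).
\]
Split $[1/2,1)$ into the intervals $D_r=[1-2^{-r},1-2^{-r-1})$, $r\geq1$, and split $D_r$ into $M_r$ equal cells. The values of $S_u$ on these cells are independent fair coins that do not depend on $u$. Since $|\varphi(u)-\varphi(v)|\leq|u-v|^{2\beta}/2$, Lemma~\ref{lem:embed} applies for any choice of the integers $M_r$.

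Flipping all the coins and replacing $V$ by $1-V$ shows that $\mu_u$ is symmetric about its mean. By uniqueness, $m(u)$ is this mean. In particular, $\nrm{m(u)-m(x)}$ is exactly of order $|u-x|^\beta$.

The first half of $S_u$ calls for a very narrow window around $x$, and the second half for a very wide one. A linear combination of the curves has to use the same weights on both halves.

\subsection{Rare bumps at several scales}\label{sec:ex2}

Fix widths $\omega_r>0$ and heights $a_r\in(0,1/2]$, for $1\leq r\leq R$. Split $[0,1)$ into $RM$ equal cells, indexed by $(r,k)$ with $r\leq R$ and $k\leq M$. For $\theta\in\{0,1\}^{R\times M}$, let
\[
f_{r,k}(u)=\frac12+\theta_{r,k}\,a_r\left(1-\frac{|u-x|}{\omega_r}\right)_+ .
\]
On the cell $(r,k)$, set $S_u=\ind{U_{r,k}<f_{r,k}(u)}$, where the $U_{r,k}$ are independent and uniform on $[0,1]$. Call $P_\theta$ the law given by \eqref{eq:embed}. With $\bar\theta_r=M^{-1}\sum_k\theta_{r,k}$, we have
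\begin{equation}\label{eq:bumps}
\E\nrm{S_u-S_v}^2\leq\frac1R\sum_{r=1}^R\bar\theta_r\,a_r\min\left(1,\frac{|u-v|}{\omega_r}\right).
\end{equation}
This bound is linear in the heights, whereas the loss is quadratic. We will use many low bumps when $\beta>1/4$ and a few high ones when $\beta<1/4$. When $\beta=1/4$, a number of scales of order $\ln n$ contribute equally.

\begin{rem}
Both families use curves that switch many times compared with the sample size. We do not claim that the lower bounds persist if the number of switches is bounded. The upper bounds do not depend on this number.
\end{rem}

\section{Proofs}

\begin{notation}
A law $\nu$ on $\CB$ is called \emph{admissible} if $\int\nrm{y-\alpha}^{-2}d\nu(y)\leq C_M$ for all $\alpha\in H$. Its median is denoted by $m_\nu$, and we write $m=m(x)$. The positive constants $c$ and $C$ may change from line to line. In Sections \ref{sec:geom} and \ref{sec:first} they depend only on $C_M$. Afterwards they may also depend on $p$, $x$, $\beta$, $C_W$ and $b$.
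\end{notation}

\subsection{About the assumptions}\label{sec:geom}

For $Y$ with an admissible law $\nu$, define
\[
w(y,\alpha)=\frac1{\max(\nrm{y-\alpha},\delta/2)},\qquad
\Phi_\nu(\alpha)=-\E\,\psi(Y-\alpha)=-\E\left[w(Y,\alpha)(Y-\alpha)\right].
\]
The vector $\psi(z)$ is the projection of $2z/\delta$ on the unit ball, so $\psi$ and $\Phi_\nu$ are $(2/\delta)$-Lipschitz. On $\CC\times\CC$ we have $1\leq w\leq2/\delta$. Moreover, $w$ is a Lipschitz function of $\nrm{y-\alpha}^2=\int(y-\alpha)^2$, and $s\mapsto s^2$ is Lipschitz on $[-1,1]$. Therefore, on $\CC\times\CC$,
\begin{equation}\label{eq:wlip}
|w(y,\alpha)-w(y',\alpha')|\leq C\left(\nrm{y-y'}_1+\nrm{\alpha-\alpha'}_1\right).
\end{equation}

The next lemma shows that the floor in $\psi$ does not change the target, and that no curvature assumption is needed.

\begin{lem}\label{lem:geom}
Let $Y$ have an admissible law $\nu$.
\begin{itemize}
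\item[(i)] We have $m_\nu\in\CC$, $\Phi_\nu(m_\nu)=0$, and $\nrm{y-m_\nu}\geq\delta$ for every $y\in\CB$.
\item[(ii)] For every straight line $L$, $\E\dist(Y,L)^2\geq\lambda$.
\item[(iii)] For all $\alpha,\alpha'\in\CC$, $\scal{\Phi_\nu(\alpha)-\Phi_\nu(\alpha'),\alpha-\alpha'}\geq\lambda\nrm{\alpha-\alpha'}^2$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $Q=1/\nrm{Y-m_\nu}$. As $\nu$ has no atoms, the first order condition reads $\E[Q(Y-m_\nu)]=0$. Thus $m_\nu=\E[QY]/\E Q$ belongs to $\CC$. Since $\nrm Y^2=\int Y$,
\[
\E[1/Q]=\E\left[Q\nrm{Y-m_\nu}^2\right]=\E\left[Q\nrm Y^2\right]-\nrm{m_\nu}^2\,\E Q=\E Q\int_0^1m_\nu(1-m_\nu).
\]
Two applications of Jensen's inequality give $\int m_\nu(1-m_\nu)\geq(\E Q)^{-2}\geq\delta$. Every $y\in\CB$ satisfies $|y-m_\nu|\geq m_\nu(1-m_\nu)$ pointwise, so $\nrm{y-m_\nu}\geq\nrm{y-m_\nu}_1\geq\delta$. Hence $Q=w(Y,m_\nu)$ and $\Phi_\nu(m_\nu)=0$.

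(ii) Three points of $\CB$ never form an obtuse angle, since $(y_1-y_2)(y_3-y_2)\geq0$ pointwise. Let $\ep^2=\delta/48$. Suppose that three points of $\CB$ have mutual squared distances greater than $8\ep^2$, and that each is at distance less than $\ep$ from $L$. Number them so that their coordinates along $L$ satisfy $s_1\leq s_2\leq s_3$, and call $z_1,z_2,z_3$ their orthogonal displacements from $L$. Then $\nrm{z_k-z_l}<2\ep$, so $s_2-s_1$ and $s_3-s_2$ exceed $2\ep$. This gives
\[
\scal{y_1-y_2,y_3-y_2}=-(s_2-s_1)(s_3-s_2)+\scal{z_1-z_2,z_3-z_2}<0,
\]
a contradiction. Now take three independent copies of $Y$. By Markov's inequality, a given pair has squared distance at most $8\ep^2$ with probability at most $8\ep^2C_M=1/6$. So, with probability at least $1/2$, one of the copies is at distance at least $\ep$ from $L$. Hence $\PP(\dist(Y,L)\geq\ep)\geq1/6$, and $\ep^2/6=\lambda$.

(iii) Let $L$ be the line through $\alpha'\neq\alpha$, and $v=(\alpha-\alpha')/\nrm{\alpha-\alpha'}$. Fix $y\in\CB$ and put $z_s=y-\alpha'-sv$ for $0\leq s\leq\nrm{\alpha-\alpha'}$. Note that $\nrm{z_s}\leq1$. Outside at most two points, the Lipschitz function $s\mapsto-\scal{\psi(z_s),v}$ has derivative $\dist(y,L)^2/\nrm{z_s}^3$ or $2/\delta$. Both values are at least $\dist(y,L)^2$. Integrate in $s$ and in $y$, and use (ii).
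\end{proof}

We can now prove the stability property on which the upper bounds rest.

\begin{lem}\label{lem:stab}
If $\nu$ and $\nu'$ are admissible, then $\nrm{m_\nu-m_{\nu'}}_1\leq C\,\W^2(\nu,\nu')$.
\end{lem}

\begin{proof}
Let $(Y,Y')$ be an optimal coupling, so that $\ep:=\W^2(\nu,\nu')=\E\nrm{Y-Y'}_1$. We compare $m_\nu$ with the point $\alpha\in\CC$ obtained from it by one Weiszfeld step for $\nu'$:
\[
m_\nu=\frac{\E[w(Y,m_\nu)Y]}{\E\,w(Y,m_\nu)},\qquad \alpha=\frac{\E[w(Y',m_\nu)Y']}{\E\,w(Y',m_\nu)} .
\]
By \eqref{eq:wlip}, the numerators differ by at most $C\ep$ in $L^1$, and the denominators by at most $C\ep$. As $1\leq w\leq 2/\delta$, we get $\nrm{\alpha-m_\nu}_1\leq C\ep$. The definition of $\alpha$ also gives
\[
\Phi_{\nu'}(\alpha)=-\E\left[\left(w(Y',\alpha)-w(Y',m_\nu)\right)(Y'-\alpha)\right].
\]
Using \eqref{eq:wlip} again, $\nrm{\Phi_{\nu'}(\alpha)}\leq C\nrm{\alpha-m_\nu}_1\leq C\ep$. Lemma~\ref{lem:geom} then yields $\nrm{\alpha-m_{\nu'}}_1\leq\nrm{\alpha-m_{\nu'}}\leq C\ep/\lambda$, and the triangle inequality concludes.
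\end{proof}

\subsection{First properties of the algorithm}\label{sec:first}

Thresholding requires a control of the iterates at each time $t$, and not only in $H$. For a random curve $F$ and $q\geq2$, let $\tn F_q=(\E\int_0^1|F(t)|^qdt)^{1/q}$.

\begin{prop}\label{prop:moments}
Run \eqref{eq:algo} on independent curves $Y_1,Y_2,\dots$ with an admissible law $\nu$. For all $q\geq2$ and $k\geq0$,
\[
\tn{Z_k-m_\nu}_q^2\leq Cq\,(k+1)^{-\gamma}.
\]
\end{prop}

\begin{proof}
We use a classical inequality (see \cite{Pin94} and \cite{Rio09}). If $F$ and $\xi$ are bounded random elements of a Hilbert space and $\E[\xi|F]=0$, then
\begin{equation}\label{eq:smooth}
(\E\nrm{F+\xi}^q)^{2/q}\leq(\E\nrm F^q)^{2/q}+q\,(\E\nrm\xi^q)^{2/q}.
\end{equation}
To see it, let $g(s)=\eta+\E\nrm{F+s\xi}^q$ with $\eta>0$. Then $g'(0)=0$, and H\"older's inequality gives $g''\leq q(q-1)g^{1-2/q}(\E\nrm\xi^q)^{2/q}$. So $(g^{2/q})''\leq2q(\E\nrm\xi^q)^{2/q}$. Integrate twice and let $\eta\to0$.

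Put $e_k=Z_k-m_\nu$. The algorithm reads
\begin{equation}\label{eq:dec}
e_k=e_{k-1}-\gamma_k\Phi_\nu(Z_{k-1})+\gamma_k\xi_k,\qquad \xi_k=\psi(Y_k-Z_{k-1})+\Phi_\nu(Z_{k-1}).
\end{equation}
The $\xi_k$ are martingale differences, and $|\xi_k(t)|\leq4/\delta$. Choose $k_0\geq2$, depending only on $C_M$, such that $\gamma_{k_0-1}\leq\lambda\delta^2/4$. For $k\geq k_0$ we have $\gamma_{k-1}/\gamma_k\leq1+2/k\leq1+\lambda\gamma_k/2$. By induction, any sequence $u_k\in[0,1]$ such that
\begin{equation}\label{eq:rec}
\forall k\geq k_0,\qquad u_k\leq(1-\lambda\gamma_k)u_{k-1}+Cq\gamma_k^2
\end{equation}
satisfies $u_k\leq C'q\gamma_k$ for all $k\geq1$, with $C'=\max(2C/\lambda,1/\gamma_{k_0})$.

Consider first $u_k=(\E\nrm{e_k}^q)^{2/q}$. By Lemma~\ref{lem:geom}, for $k\geq k_0$,
\[
\nrm{e_{k-1}-\gamma_k\Phi_\nu(Z_{k-1})}^2\leq\left(1-2\lambda\gamma_k+4\gamma_k^2/\delta^2\right)\nrm{e_{k-1}}^2\leq(1-\lambda\gamma_k)\nrm{e_{k-1}}^2 .
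\]
Together with \eqref{eq:smooth} this gives \eqref{eq:rec}, so $u_k\leq Cq\gamma_k$.

Consider next $v_k=\tn{e_k}_q^2$. With $\bar w=\E\,w(Y,m_\nu)$, we have for $\alpha\in\CC$
\[
-\Phi_\nu(\alpha)=-\bar w\,(\alpha-m_\nu)+\E\left[\left(w(Y,\alpha)-w(Y,m_\nu)\right)(Y-\alpha)\right].
\]
By \eqref{eq:wlip} and \eqref{eq:norms}, the last term is bounded by $C\nrm{\alpha-m_\nu}$ uniformly in $t$. Also $\gamma_k\leq\gamma_k\bar w\leq1$. We apply \eqref{eq:smooth} to real variables on the product of the probability space with $[0,1]$, and then use the convexity of the square:
\begin{align*}
v_k&\leq\left((1-\gamma_k)\sqrt{v_{k-1}}+\gamma_kC\sqrt{u_{k-1}}\right)^2+Cq\gamma_k^2\\
&\leq(1-\gamma_k)v_{k-1}+C\gamma_ku_{k-1}+Cq\gamma_k^2 .
\end{align*}
Since $u_{k-1}\leq Cq\gamma_k$ and $\lambda\leq1$, the sequence $(v_k)$ satisfies \eqref{eq:rec} as well. The case $k=0$ is trivial.
\end{proof}

\subsection{Proof of Theorem \ref{thm:span}}

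We use the law of Section~\ref{sec:ex1}. Let $S^{(k)}(t)=Y_k(bt/2)$ be the copy of $S_X$ contained in $Y_k$. For arbitrary real numbers $c_0,\dots,c_n$, restriction to $[0,b/2)$ gives
\[
\Big\|c_0+\sum_{k=1}^nc_kY_k-m\Big\|^2\geq\frac b2\nrm e^2,\qquad\text{where } e=c_0+\sum_{k=1}^nc_kS^{(k)}-\E S_x .
\]
Let $\omega=n^{-1/(2\beta+1)}$ and $\eta=\omega^{2\beta}/4$. Let $N$ be the number of $k\leq n$ with $|X_k-x|<\omega$.

\paragraph{Step 1 --- locating the switch forces large coefficients.}
Suppose that $\nrm e^2<\eta/16$. Then there are $s\in(1/4-\eta,1/4)$ and $t\in(1/4,1/4+\eta)$ with $|e(s)|<1/4$ and $|e(t)|<1/4$. Now
\[
e(s)-e(t)=\sum_{k=1}^nc_k\ind{s<1/4+\varphi(X_k)\leq t}-1 ,
\]
so the sum is at least $1/2$. Its nonzero terms satisfy $|\varphi(X_k)|<\eta$, so there are at most $N$ of them. Hence $N\geq1$ and, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:coef}
\sum_{k=1}^nc_k^2\geq\frac1{4N}.
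\end{equation}

\paragraph{Step 2 --- large coefficients amplify the noise.}
Let $r$ be such that $M_r\geq n^4$. On $D_r$, put $\zeta_0=1$ and $\zeta_k=2S^{(k)}-1$. On this interval $e=c_0'\zeta_0+\frac12\sum_{k\geq1}c_k\zeta_k$ for some real $c_0'$. Let $G$ be the Gram matrix of $\zeta_0,\dots,\zeta_n$ for the uniform probability on $D_r$. Its diagonal entries equal $1$, and the others have second moment $1/M_r$. By Markov's inequality, the Hilbert--Schmidt norm of $G-I$ exceeds $1/2$ with probability at most $4n(n+1)/M_r\leq8/n^2$. Outside this event, for all coefficients simultaneously,
\begin{equation}\label{eq:noise}
\nrm e^2\geq2^{-r-1}\cdot\frac12\cdot\frac14\sum_{k=1}^nc_k^2 .
\end{equation}

\paragraph{Step 3 --- conclusion.}
By Chernoff's bound, $N\leq4p_{\max}n\omega$ except with probability $e^{-cn\omega}$. By \eqref{eq:coef} and \eqref{eq:noise}, $\nrm e^2\geq\min(\eta/16,2^{-r-6}/N)$. Since $\omega^{2\beta}=1/(n\omega)$, we obtain
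\begin{equation}\label{eq:spanfinal}
\PP\left(\dist(m,E_n)^2<c\,2^{-r}n^{-2\beta/(2\beta+1)}\right)\leq8n^{-2}+e^{-cn\omega}
\end{equation}
whenever $M_r\geq n^4$, where $c$ does not depend on the sequence $(M_r)$. Taking $r=1$ and $M_1=n^4$ proves (i).

For (ii), let $r_n=\max(1,\lfloor\log_2(1/\kappa_n)\rfloor)$. As $r_n\to\infty$, each value is taken finitely often, so we can choose $(M_r)$ with $M_{r_n}\geq n^4$ for all $n$. For large $n$, $c\,2^{-r_n}\geq c\kappa_n\geq\kappa_n^2$. The right-hand side of \eqref{eq:spanfinal} is summable, and the Borel--Cantelli lemma concludes. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We use the laws $P_\theta$ of Section~\ref{sec:ex2}. Suppose that numbers $\ep_r\in(0,1/2]$ satisfy
\begin{align}
3p_{\max}\,n\,\omega_ra_r^2&\leq\ln(1/\ep_r)\qquad\text{for all } r,\label{eq:c1}\\
\frac1R\sum_{r=1}^R\ep_ra_r\min(1,z/\omega_r)&\leq3z^{2\beta}\qquad\text{for all } z>0.\label{eq:c2}
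\end{align}
We will show that every estimator $\widehat m$ then satisfies
\begin{equation}\label{eq:generic}
\sup_{P\in\CP_\beta^\circ}\E\nrm{\widehat m-m}^2\geq\frac b{8R}\sum_{r=1}^R\ep_ra_r^2 .
\end{equation}
Projecting on $\CC$ reduces the error, so we may assume that $\widehat m\in\CC$. Let $\pi$ be the prior under which the $\theta_{r,k}$ are independent Bernoulli variables with parameters $\ep_r$. In Steps 1 and 2, $n$ is fixed and $M$ will tend to infinity.

\paragraph{Step 1 --- from the median to the mean.}
Call $\theta$ good if $\bar\theta_r\leq2\ep_r$ for all $r$. By \eqref{eq:bumps}, \eqref{eq:c2} and Lemma~\ref{lem:embed}, $P_\theta\in\CP_\beta^\circ$ when $\theta$ is good. By the law of large numbers, $\pi(\theta\text{ is good})\to1$.

Let $\theta$ be good, let $Y$ have the corresponding law $\mu_x$, and put $g_\theta=\E Y$; the last notation is also used for the other values of $\theta$. Since $|V-1/2|=1/2$, the variable $\nrm{Y-g_\theta}^2$ is a constant plus $b$ times an average of $RM$ independent variables in $[0,1]$. Its variance is at most $1/M$, so that of $w(Y,g_\theta)$ is at most $C/M$. Now
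\[
\Phi_{\mu_x}(g_\theta)=-\E\left[\left(w(Y,g_\theta)-\E\,w(Y,g_\theta)\right)(Y-g_\theta)\right],
\]
and Lemma~\ref{lem:geom} gives $\nrm{g_\theta-m}\leq C/\sqrt M$. All distances in $\CC$ are at most $1$. The left-hand side of \eqref{eq:generic} is therefore at least
\begin{equation}\label{eq:bayes}
\int\E_\theta\nrm{\widehat m-g_\theta}^2d\pi(\theta)-\pi(\theta\text{ is not good})-C/\sqrt M .
\end{equation}

\paragraph{Step 2 --- the Bayes risk of one cell.}
Given the covariates, the cells are independent. The posterior law of $\theta_{r,k}$ thus depends only on the covariates and on the $n$ values observed in the cell $(r,k)$. Let $\Lambda$ be the likelihood ratio of these data for $\theta_{r,k}=1$ against $\theta_{r,k}=0$, and let $\E_1$ be the expectation when $\theta_{r,k}=1$. By \eqref{eq:c1},
\[
\E_1\Lambda=\left(1+4a_r^2\,\E\left(1-|X-x|/\omega_r\right)_+^2\right)^n\leq\exp\left(3p_{\max}n\omega_ra_r^2\right)\leq1/\ep_r .
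\]
By Jensen's inequality, the quadratic Bayes risk for $\theta_{r,k}$ is
\[
\ep_r\,\E_1\left[\frac{1-\ep_r}{1-\ep_r+\ep_r\Lambda}\right]\geq\frac{\ep_r(1-\ep_r)}{1+\ep_r\E_1\Lambda}\geq\frac{\ep_r}4 .
\]
The image of the cell in $[0,b/2)$ has length $b/(2RM)$, and $g_\theta=1/2+a_r\theta_{r,k}$ there. Summing over the cells, the integral in \eqref{eq:bayes} is at least the right-hand side of \eqref{eq:generic}. Letting $M\to\infty$ proves \eqref{eq:generic}.

\paragraph{Step 3 --- choice of the scales.}
Let $n$ be large. When $R=1$, condition \eqref{eq:c2} holds as soon as $\ep_1a_1\leq\omega_1^{2\beta}$, because $\min(1,s)\leq s^{2\beta}$.

If $\beta>1/4$, take $R=1$, $\ep_1=1/2$, $\omega_1=c\,n^{-1/(4\beta+1)}$ and $a_1=\omega_1^{2\beta}$. Condition \eqref{eq:c1} holds for $c$ small enough, and $\ep_1a_1^2$ is of order $n^{-4\beta/(4\beta+1)}$.

If $\beta<1/4$, take $R=1$, $a_1=1/2$, $\omega_1=\beta\ln n/(p_{\max}n)$ and $\ep_1=\omega_1^{2\beta}$. The left-hand side of \eqref{eq:c1} is $\frac34\beta\ln n$, and the right-hand side is equivalent to $2\beta\ln n$. Here $\ep_1a_1^2$ is of order $(\ln n/n)^{2\beta}$.

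If $\beta=1/4$, let $\omega_1,\dots,\omega_R$ be the powers of $1/4$ that lie in $[n^{-4/5},n^{-3/5}]$, so that $R$ is of order $\ln n$. Take
\[
a_r=\sqrt{\frac{\ln n}{60\,p_{\max}\,n\,\omega_r}},\qquad\ep_r=\frac{R\sqrt{\omega_r}}{2a_r}.
\]
Both numbers are at most $Cn^{-1/10}\sqrt{\ln n}\leq n^{-1/20}$, so \eqref{eq:c1} holds. The left-hand side of \eqref{eq:c2} equals
\[
\frac12\sum_{\omega_r\leq z}\omega_r^{1/2}+\frac z2\sum_{\omega_r>z}\omega_r^{-1/2}\leq2\sqrt z .
\]
Finally, $R^{-1}\sum_r\ep_ra_r^2=\frac12\sum_ra_r\sqrt{\omega_r}$ is of order $n^{-1/2}(\ln n)^{3/2}$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Let $\nu_j$ be the law of $Y$ given $|X-x|\leq h_j$, and $m_j=m_{\nu_j}$. This law is a mixture of the $\mu_u$ with $|u-x|\leq h_j$, so it is admissible. By \textbf{B3} and the convexity of $\W^2$, we have $\W^2(\nu_j,\mu_x)\leq C_W^2h_j^{2\beta}$. Lemma~\ref{lem:stab} and \eqref{eq:norms} give
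\begin{equation}\label{eq:bias}
\nrm{m_j-m}_1\leq Ch_j^{2\beta},\qquad\nrm{m_j-m}\leq Ch_j^\beta .
\end{equation}
The variable $N_n^j$ is binomial, with parameter $\pi_j\geq ch_j$ by \textbf{B1}. A direct computation gives
\begin{equation}\label{eq:binom}
\E\frac1{(N_n^j+1)^2}\leq\E\frac2{(N_n^j+1)(N_n^j+2)}\leq\frac2{(n+1)(n+2)\pi_j^2}\leq\frac C{(nh_j)^2}.
\end{equation}
Given $N_n^j$, the responses used at level $j$ are independent with law $\nu_j$. By Proposition~\ref{prop:moments}, there is $C_*$, depending only on $C_M$, such that
\begin{equation}\label{eq:level}
\forall q\geq2,\qquad\tn{(N_n^j+1)^{1/2}(Z_n^j-m_j)}_q\leq C_*\sqrt q .
\end{equation}
The same proposition and \eqref{eq:binom} also give
\begin{equation}\label{eq:var}
\E\|Z_n^j-m_j\|^2\leq\frac C{nh_j}.
\end{equation}
Part (iii) of the theorem follows from \eqref{eq:bias} and \eqref{eq:var}. We now fix $A=16\,C_*$ in \eqref{eq:corr}, and show that the correction estimates the bias.

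\begin{prop}\label{prop:corr}
Let $0\leq i\leq J$ be integers and $\ell\geq1$. Put $\ell_j=\ell+j-i$ and $\sigma_j=\sqrt{\ell_j/(nh_j)}$. Then
\[
\E\nrm{B_n(i,\ell)-(m-m_i)}^2\leq C\left(\frac{e^{-2\ell}}{nh_i}+\sum_{j=i}^{J-1}\sigma_j\min\left(\sigma_j,h_j^{2\beta}\right)+h_J^{2\beta}\right).
\]
\end{prop}

\begin{proof}
Write $Z_n^{j+1}-Z_n^j=\Delta_j+\eta_j$ with $\Delta_j=m_{j+1}-m_j$. By \eqref{eq:bias}, $m-m_i=\sum_{j\geq i}\Delta_j$ in $H$. For real numbers $\Delta$ and $\eta$,
\[
|\soft_\tau(\Delta+\eta)-\Delta|\leq\min(|\Delta|,2\tau)+(|\eta|-\tau)_+ .
\]
Indeed, if $|\eta|\leq\tau$, then $\soft_\tau(\Delta+\eta)$ lies between $\soft_{2\tau}(\Delta)$ and $\Delta$; the general case follows because $\soft_\tau$ is $1$-Lipschitz. With $d_j=\min(|\Delta_j|,2\tau_j)$, we get pointwise
\begin{equation}\label{eq:three}
|B_n(i,\ell)-(m-m_i)|\leq\sum_{j\geq i}(|\eta_j|-\tau_j)_++\sum_{j=i}^{J-1}d_j+\sum_{j\geq J}|\Delta_j| .
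\end{equation}
By \eqref{eq:bias}, the last sum has norm at most $Ch_J^\beta$.

For the first sum, let $\zeta_j=(N_n^{j+1}+1)^{1/2}\eta_j$. Since $N_n^{j+1}\leq N_n^j$, \eqref{eq:level} gives $\tn{\zeta_j}_q\leq2C_*\sqrt q$. Take $a=A\sqrt{\ell_j}$ and $q=8\ell_j$, so that $2C_*\sqrt q/a=8^{-1/2}\leq1/e$. From $(|\zeta|-a)_+^4\leq a^{4-q}|\zeta|^q$ we deduce
\[
\tn{(|\zeta_j|-a)_+}_4\leq a\,e^{-2\ell_j}\leq A\,e^{-\ell_j}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:binom} then give $\tn{(|\eta_j|-\tau_j)_+}_2\leq Ce^{-\ell_j}(nh_j)^{-1/2}$. These bounds form a geometric series of ratio $\sqrt2/e<1$, whose sum is at most $Ce^{-\ell}(nh_i)^{-1/2}$.

For the middle sum, let $T_j=\tau_i+\dots+\tau_j$. Then
\[
\Big(\sum_{j=i}^{J-1}d_j\Big)^2\leq2\sum_{j=i}^{J-1}d_j\sum_{k=i}^jd_k\leq4\sum_{j=i}^{J-1}d_jT_j .
\]
By \eqref{eq:binom}, $\E\tau_j^2\leq C\sigma_j^2$. Since $\sigma_{j+1}\geq\sqrt2\sigma_j$, we also have $\E T_j^2\leq C\sigma_j^2$. Finally, $\int_0^1d_j\leq\min(Ch_j^{2\beta},2\tau_j)$ by the $L^1$ bound in \eqref{eq:bias}. Therefore $\E[T_j\int_0^1d_j]\leq C\sigma_j\min(h_j^{2\beta},\sigma_j)$. Inserting the three bounds in \eqref{eq:three} proves the proposition.
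\end{proof}

We have $\widehat m_n(i)-m=(Z_n^i-m_i)+B_n(i,1)-(m-m_i)$. By \eqref{eq:var} and Proposition~\ref{prop:corr} with $\ell=1$,
\begin{equation}\label{eq:oracle}
\E\nrm{\widehat m_n(i)-m}^2\leq C\left(\frac1{nh_i}+\sum_{j=i}^{J-1}\sigma_j\min\left(\sigma_j,h_j^{2\beta}\right)+h_J^{2\beta}\right).
\end{equation}

Suppose first that $\beta>1/4$ and $i=i_n$, and let $J\to\infty$. The sum is at most
\[
n^{-1/2}\sum_{j\geq i}\sqrt{1+j-i}\;h_j^{2\beta-1/2}\leq Cn^{-1/2}h_i^{2\beta-1/2}.
\]
This term and $1/(nh_i)$ are both of order $\rho_n^2$.

Next take $i=0$ and $J=\lfloor\log_2(n/\ln n)\rfloor$. Then $h_J$ is of order $\ln n/n$, and $\sigma_j^2\leq C\ln n/(nh_j)$ for $j<J$. The first and last terms of \eqref{eq:oracle} are $O((\ln n/n)^{2\beta})$, which is within the announced bounds in all cases. The sum is at most
\[
C\sqrt{\frac{\ln n}n}\;\sum_{j<J}h_j^{2\beta-1/2}.
\]
This is $O((\ln n/n)^{2\beta})$ if $\beta<1/4$, and $O(n^{-1/2}(\ln n)^{3/2})$ if $\beta=1/4$. Part (i) is proved.

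For (ii), keep $i=0$ and the same $J$. Bound the $j$-th term of the sum by $C\ln n/(nh_j)$ when $h_j\geq(\ln n/n)^{1/(4\beta+1)}$, and by $C\sqrt{\ln n/n}\,h_j^{2\beta-1/2}$ otherwise. The two geometric sums are $O((\ln n/n)^{4\beta/(4\beta+1)})$. \qed

\subsection{Proof of Theorem \ref{thm:clt}}

Write $i=i_n$. The error is the sum of $B_n(i,\ln n)-(m-m_i)$ and $\Zbar{}_n^i-m_i$.

\paragraph{Step 1 --- the corrected bias is negligible.}
Apply Proposition~\ref{prop:corr} with $\ell=\ln n$ and $J=\lceil\log_2n\rceil$. The sum has $O(\ln n)$ terms. Each is at most $C\sqrt{\ln n/n}\,h_j^{2\beta-1/2}$, which is monotone in $j$. Hence
\[
nh_i\,\E\nrm{B_n(i,\ln n)-(m-m_i)}^2\leq Cn^{-2}+C(\ln n)^{3/2}\left(n^{(1-h(4\beta+1))/2}+n^{1-2\beta-h}\right).
\]
This tends to zero by \eqref{eq:range}.

\paragraph{Step 2 --- a linearization that is uniform over admissible laws.}
We return to the setting of Proposition~\ref{prop:moments}, with $\gamma=2/3$, and use the decomposition of \cite{PJ92}. On $\{\nrm z>\delta/2\}$, the derivative $D\psi(z)=(\mathbf I_H-z\otimes z/\nrm z^2)/\nrm z$ is bounded and Lipschitz in operator norm. Let $\Gamma_\nu=\E\,D\psi(Y-m_\nu)$. For a unit vector $v$, Lemma~\ref{lem:geom} gives
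\[
\scal{\Gamma_\nu v,v}=\E\frac{\dist(Y,m_\nu+\R v)^2}{\nrm{Y-m_\nu}^3}\geq\lambda .
\]
Moreover, $\nrm{\Phi_\nu(\alpha)-\Gamma_\nu(\alpha-m_\nu)}\leq C\nrm{\alpha-m_\nu}^2$ for $\alpha\in\CC$. If $\nrm{\alpha-m_\nu}<\delta/2$, this follows from Taylor's formula and Lemma~\ref{lem:geom}(i). Otherwise it holds because the left-hand side is bounded. So \eqref{eq:dec} becomes
\begin{equation}\label{eq:pj}
\Gamma_\nu e_{k-1}-\psi(Y_k-m_\nu)=\frac{e_{k-1}-e_k}{\gamma_k}+\left(\xi_k-\psi(Y_k-m_\nu)\right)+R_k,
\end{equation}
with $\nrm{R_k}\leq C\nrm{e_{k-1}}^2$. We sum over $1\leq k\leq N$ and use $\E\nrm{e_k}^2\leq C(k+1)^{-2/3}$. The first terms on the right add up to
\[
\frac{e_0}{\gamma_1}-\frac{e_N}{\gamma_N}+\sum_{k=1}^{N-1}e_k\left(\frac1{\gamma_{k+1}}-\frac1{\gamma_k}\right),
\]
whose expected norm is at most $CN^{1/3}$. The second terms are martingale differences with second moments at most $C\,\E\nrm{e_{k-1}}^2$, so they contribute at most $CN^{1/6}$. The $R_k$ contribute at most $CN^{1/3}$. With $\Zbar_N=N^{-1}\sum_{k<N}Z_k$, we have proved that, for every admissible $\nu$,
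\begin{equation}\label{eq:lin}
\E\Big\|\sqrt N\,\Gamma_\nu(\Zbar_N-m_\nu)-\frac1{\sqrt N}\sum_{k=1}^N\psi(Y_k-m_\nu)\Big\|\leq CN^{-1/6}.
\end{equation}

\paragraph{Step 3 --- passing to the limit.}
Let $(Y_k,Y'_k)_{k\geq1}$ now denote independent optimal couplings of $\nu_i$ and $\mu_x$, and let $N$ be an independent copy of $N_n^i$. Then $(N,\Zbar_N)$, computed from the $Y_k$, has the law of $(N_n^i,\Zbar{}_n^i)$. By \textbf{B1}, and since $0<h<1$, we have $N/(nh_i)\to2p(x)$ and $N\to\infty$ in probability.

Put $\ep_n=\W(\nu_i,\mu_x)+\nrm{m_i-m}$, which tends to zero. The variables $\psi(Y_k-m_i)-\psi(Y_k'-m)$ are independent and centered, with second moments at most $C\ep_n^2$. Together with \eqref{eq:lin}, this gives
\[
\sqrt N\,\Gamma_{\nu_i}(\Zbar_N-m_i)=\frac1{\sqrt N}\sum_{k=1}^N\psi(Y_k'-m)+o_P(1).
\]
By Lemma~\ref{lem:geom}(i), the $\psi(Y'_k-m)$ are centered unit vectors with covariance $\Sigma$, and their law does not depend on $n$. By the central limit theorem in $H$, the right-hand side converges in law to $\mathcal N(0,\Sigma)$. Since $D\psi$ is Lipschitz on $\{\nrm z\geq\delta\}$, the operator norm of $\Gamma_{\nu_i}-\Gamma$ is at most $C\ep_n$. Both operators are bounded below by $\lambda$, so $\Gamma_{\nu_i}^{-1}\to\Gamma^{-1}$. Slutsky's lemma and Step 1 complete the proof. \qed

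\begin{thebibliography}{99}

\bibitem[Cardot et~al.(2017)]{CCG17}
Cardot, H., C\'enac, P., and Godichon-Baggioni, A. (2017).
Online estimation of the geometric median in Hilbert spaces: nonasymptotic confidence balls.
\emph{Ann. Statist.}, 45:591--614.

\bibitem[Cardot et~al.(2012)]{CCZ12}
Cardot, H., C\'enac, P., and Zitt, P.-A. (2012).
Recursive estimation of the conditional geometric median in Hilbert spaces.
arXiv:1204.3213.

\bibitem[Cardot et~al.(2013)]{CCZ13}
Cardot, H., C\'enac, P., and Zitt, P.-A. (2013).
Efficient and fast estimation of the geometric median in Hilbert spaces with an averaged stochastic gradient algorithm.
\emph{Bernoulli}, 19:18--43.

\bibitem[Chowdhury and Chaudhuri(2019)]{CC19}
Chowdhury, J. and Chaudhuri, P. (2019).
Nonparametric depth and quantile regression for functional data.
\emph{Bernoulli}, 25:395--423.

\bibitem[Delyon and Juditsky(1996)]{DJ96}
Delyon, B. and Juditsky, A. (1996).
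On minimax wavelet estimators.
\emph{Appl. Comput. Harmon. Anal.}, 3:215--228.

\bibitem[Dombry et~al.(2023)]{DMP23}
Dombry, C., Modeste, T., and Pic, R. (2023).
Stone's theorem for distributional regression in Wasserstein distance.
arXiv:2302.00975.

\bibitem[Donoho and Johnstone(1994)]{DJ94}
Donoho, D.~L. and Johnstone, I.~M. (1994).
Minimax risk over $\ell_p$-balls for $\ell_q$-error.
\emph{Probab. Theory Related Fields}, 99:277--303.

\bibitem[Donoho et~al.(1996)]{DJKP96}
Donoho, D.~L., Johnstone, I.~M., Kerkyacharian, G., and Picard, D. (1996).
Density estimation by wavelet thresholding.
\emph{Ann. Statist.}, 24:508--539.

\bibitem[Godichon-Baggioni(2016)]{God16}
Godichon-Baggioni, A. (2016).
Estimating the geometric median in Hilbert spaces with stochastic gradient algorithms: $L^p$ and almost sure rates of convergence.
\emph{J. Multivariate Anal.}, 146:209--222.

\bibitem[Im and Kurisu(2026)]{IK26}
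Im, C.~J. and Kurisu, D. (2026).
Robust local Fr\'echet regression: nonasymptotic theory and minimax optimality.
arXiv:2610.23757.

\bibitem[Kemperman(1987)]{Kem87}
Kemperman, J.~H.~B. (1987).
The median of a finite measure on a Banach space.
In \emph{Statistical Data Analysis Based on the $L_1$-Norm and Related Methods}, pages 217--230. North-Holland.

\bibitem[Kerkyacharian et~al.(2001)]{KLP01}
Kerkyacharian, G., Lepski, O., and Picard, D. (2001).
Nonlinear estimation in anisotropic multi-index denoising.
\emph{Probab. Theory Related Fields}, 121:137--170.

\bibitem[Lepski et~al.(1997)]{LMS97}
Lepski, O.~V., Mammen, E., and Spokoiny, V.~G. (1997).
Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors.
\emph{Ann. Statist.}, 25:929--947.

\bibitem[Pic et~al.(2023)]{PDNT23}
Pic, R., Dombry, C., Naveau, P., and Taillardat, M. (2023).
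Distributional regression and its evaluation with the CRPS: bounds and convergence of the minimax risk.
\emph{Int. J. Forecast.}, 39:1564--1572.

\bibitem[Pinelis(1994)]{Pin94}
Pinelis, I. (1994).
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Ann. Probab.}, 22:1679--1706.

\bibitem[Polyak and Juditsky(1992)]{PJ92}
Polyak, B.~T. and Juditsky, A.~B. (1992).
Acceleration of stochastic approximation by averaging.
\emph{SIAM J. Control Optim.}, 30:838--855.

\bibitem[Rio(2009)]{Rio09}
Rio, E. (2009).
Moment inequalities for sums of dependent random variables under projective conditions.
\emph{J. Theoret. Probab.}, 22:146--163.

\bibitem[Sch\"otz(2026)]{Sch26}
Sch\"otz, C. (2026).
Weighted power Fr\'echet means in metric spaces with curvature bounded above.
arXiv:2610.00501.

\bibitem[Stone(1980)]{Sto80}
Stone, C.~J. (1980).
Optimal rates of convergence for nonparametric estimators.
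\emph{Ann. Statist.}, 8:1348--1360.

\bibitem[Vardi and Zhang(2000)]{VZ00}
Vardi, Y. and Zhang, C.-H. (2000).
The multivariate $L_1$-median and associated data depth.
\emph{Proc. Natl. Acad. Sci. USA}, 97:1423--1426.

\end{thebibliography}
\end{document}
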